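# How many patients per clinician? Sharp thresholds and minimax rates for proximal bias detection with stratum-specific bridge functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal causal inference can separate a clinician's bias from a patient's hidden health, but existing estimators need a bridge function that can be learned from data. We let the bridge function differ arbitrarily across $J$ strata, such as clinicians, each with only $N$ independent patients. We assume bounded observations, valid and informative proxies, and a hidden state that either has $r+1$ values or has dimension $r$ and acts linearly on conditional means. A constant direct effect is then identified in every such population if and only if $N\ge 2r+3$. Above this threshold, when the outcome proxies have strength $\sigma$ in each direction, the minimax mean squared error has order

$$\min\Big\{1,\ \frac1{JN\sigma^2}+\frac1{J(N\sigma^2)^{2r}}\Big\}.$$

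A ratio of determinant statistics attains this rate without estimating any bridge function. If there are $r$ proxies of each kind and their orientation is common to all strata, the threshold becomes $r+2$ and the exponent becomes $r$. For a hidden state with $r+1$ values, we also give a randomization test that is valid in finite samples at every proxy strength. With complete proxies it is consistent against every direct effect when $N\ge2r+4$, and no test achieves this with fewer patients.

**Keywords:** Implicit bias, proximal causal inference, incidental parameters, weak proxies, randomization tests

## 1. Introduction

A diagnosis is biased when it depends on a patient's social group even after the patient's health is held fixed. True health is not recorded, so Liu, Altman and Syrgkanis [1] treat it as a hidden mediator and adjust for it with two sets of proxies. Their estimator uses a bridge function whose coefficients are shared by all patients. Covariates can shift only its intercept.

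Medical records, however, come from many clinicians. Each has a different patient mix, a different laboratory and a different way of responding to illness. The bridge function then changes from one clinician to the next, and a pooled analysis can report bias where there is none. Fitting a separate bridge for each clinician fails when each contributes only a few relevant patients.

In this work, we determine when an audit is still possible. The table gives the necessary and sufficient number of patients per stratum. It assumes valid and informative proxies for a hidden state of dimension $r$, as defined in Section 2.1.1.

| Task | Patients per stratum |
|---|---|
| Identify a constant effect, with oriented proxies | $r+2$ |
| Identify a constant effect | $2r+3$ |
| Detect effects of arbitrary, varying sign ($r+1$ states, complete proxies) | $2r+4$ |

For the first two tasks we also find the minimax risk, up to constants, as a joint function of the number of strata, their size and the strength of the outcome proxies (Theorem 4). If the effect varies, our estimator targets an average with nonnegative weights.

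*Scope:* The results are theoretical. As in [1], reading a direct effect as implicit bias relies on the causal graph.

## 2. Method

### 2.1. Background

#### 2.1.1. Overview

We keep the notation of [1]. The attribute is $D\in\{0,1\}$, the diagnosis is $Y\in[0,1]$, and the hidden health state is $M$. The proxies are $X\in[-1,1]^{p_X}$ and $Z\in[-1,1]^{p_Z}$. Write $\bar X=(1;X)$ and $\bar Z=(1;Z)$. Fix $r\ge1$ with $p_X,p_Z\ge r$, and put $k=r+1$.

The variable $W$ describes a stratum. We draw $W_1,\dots,W_J$ independently from one distribution. Given $W_j$, the $N$ patients of stratum $j$ are independent and identically distributed. Only stratum membership has to be recorded.

**Assumption 1 (Graph).** Given $W$, the variables follow the structural model of [1], with edges $D\to M,Z,Y$, edges $M\to Z,X,Y$, and the edge $X\to Y$. In particular,
$$X\perp D\mid M,W\qquad\text{and}\qquad Z\perp (X,Y)\mid D,M,W .$$
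Also, $0<\Pr(D=1\mid M,W)<1$.

Let $\mu_d(m,w)=\mathbb E[Y\mid D=d,M=m,W=w]$. The controlled direct effect is
$$\theta=\mathbb E[\mu_1(M,W)-\mu_0(M,W)].\tag{1}$$
The effect is *constant* if $\mu_1-\mu_0\equiv\theta$. A stratum has *no direct effect* if $(X,Y)\perp(D,Z)\mid M$ within it. The effect on group $D=1$ within a stratum is $\tau(W)=\mathbb E[\mu_1-\mu_0\mid D=1,W]$.

**Assumption 2 (Dimension).** For every $w$, the functions $1$, $\mu_0(\cdot,w)$ and the coordinates of $\mathbb E[X\mid M=\cdot,W=w]$ span a space of dimension at most $k$.

This holds in the partially linear model of [1, Lemma 1] with $M\in\mathbb R^r$, even if every coefficient is an arbitrary function of $W$. It also holds, without linearity, if $M$ takes at most $k$ values in each stratum.

To measure the information in the proxies, let $\Sigma(W)=\mathbb E[(1-D)\bar Z\bar X^\top\mid W]$ and
$$\omega(W)=\Pr(D=1\mid W)\sum_{|I|=|L|=k}\big(\det\Sigma_{IL}(W)\big)^2 .$$
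The proxies are *informative* if $\omega(W)>0$ almost surely. Equivalently, $\operatorname{Cov}(Z,X\mid D=0,W)$ has rank $r$. Informative proxies and a constant effect give the bridge function $D\theta+X^\top h(W)+f(W)$. This is Equation (5) of [1], with $h$ now free to depend on $W$.

If $p_X=p_Z=r$, put $\omega_+(W)=\Pr(D=1\mid W)\det\Sigma(W)$. The proxies are *oriented* if $\omega_+(W)>0$ almost surely. For $r=1$, this says that $X$ and $Z$ are positively correlated in the reference group of every stratum.

To see why pooling fails, take scalar variables with $\mathbb E[Y\mid D,M,X,W]=b(W)M$, so that $\theta=0$. Let $\mathbb E[X\mid M,W]=M$, and let $\operatorname{Cov}(Z,M\mid W)$ be a nonzero constant. At $\theta=0$, the orthogonal moment of [1] equals the covariance across strata of $b(W)$ and $\operatorname{Cov}(D,M\mid W)$. This need not vanish, even though the dual equation of [1] has a solution.

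#### 2.1.2. Related works

Proximal identification and estimation are developed in [2, 3], and for hidden mediators in [4]. Later work treats weakly identified bridges [5] and weak proxies [6, 7]. The estimators in this literature fit bridge equations from a growing sample. We know of no earlier result for bridge functions that are incidental parameters in the sense of Neyman and Scott [8].

Panel econometrics removes incidental parameters through moment conditions that hold at all of their values [9]. Determinants of a unit's design play a central role in [10], and average effects in short nonlinear panels are often only bounded [11]. In our setting the hidden variable belongs to the patient, while the whole measurement law belongs to the stratum.

The closest rate result concerns many weak instruments. Jackknife estimators [12] use separate observations to supply the unknown sign of a first stage, and Mikusheva and Sun [13] find the resulting boundary for consistent testing. Our boundary has the same form as theirs when $r=1$, and we borrow the jackknife idea.

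Unbiased estimates of minors are used for asymptotic tests in [14]. McCormack [15] uses sums of squared minors to study the least sample size for an unbiased rank test in a single multinomial sample. Our threshold $2r+4$ is a counterpart of that result for mixtures over strata and causal alternatives. Our kernel statistic is modeled on [16]. The $\chi^2$ calculation in our rate bound follows the moment-matching method [17, 18].

### 2.2. Our method

Take $2k+1$ patients from one stratum and label them $0,1,\dots,k$ and $1',\dots,k'$. For a patient-level variable $R$, define
$$H(R)=D_0\;\det\!\big[(1-D_a)(1-D_{b'})\,\bar Z_a^\top\bar Z_{b'}\big]_{a,b=1}^k\;\det\!\big[\,R_a\ \big|\ \bar X_a^\top\bar X_{1'},\dots,\bar X_a^\top\bar X_{k'}\big]_{a=0}^k .$$
If $p_X=p_Z=r$, define also a statistic of only $k+1$ patients:
$$H_+(R)=D_0\;\det\!\big[(1-D_a)\bar Z_a^\top\big]_{a=1}^k\;\det\!\big[\,R_a\ \big|\ \bar X_a^\top\big]_{a=0}^k .$$

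**Theorem 1 (Identification).** *Under Assumptions 1 and 2,*
$$\mathbb E[H(D)\mid W]=(k!)^2\,\omega(W),\qquad \mathbb E[H(Y)\mid W]=(k!)^2\,\omega(W)\,\tau(W).$$
*If $N\ge2r+3$ and $\mathbb E\,\omega(W)>0$, the data therefore identify*
$$\frac{\mathbb E[\omega(W)\tau(W)]}{\mathbb E[\omega(W)]}=\frac{\mathbb E\,H(Y)}{\mathbb E\,H(D)},\tag{2}$$
*which equals $\theta$ when the effect is constant. For oriented proxies, the same conclusions hold for $N\ge r+2$, with $H_+$ and $k!\,\omega_+$ in place of $H$ and $(k!)^2\omega$.*

Let $\hat H_j(R)$ be the average of $H(R)$ over all ordered tuples of distinct patients in stratum $j$. Our estimator is
$$\hat\theta=\frac{\sum_j\hat H_j(Y)}{\sum_j\hat H_j(D)},\tag{3}$$
truncated to $[-1,1]$ and set to zero if the denominator vanishes. Define $\hat\theta_+$ in the same way from $H_+$.

Identification needs only an upper bound on the dimension. Suppose that in each stratum the rank of $\Sigma(W)$ equals the dimension of the space in Assumption 2. The largest such dimension is then the largest order at which $\mathbb E\,H(D)>0$, and Theorem 1 applies at that order.

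### 2.3. Testing with arbitrarily weak proxies

If health were observed, we could permute outcomes among patients in the same state. One consequence of that symmetry survives when health is hidden: among $k+1$ patients with $k$ possible states, two must share a state.

Write $U=(D,Z)$ and $V=(X,Y)$. Call a statistic of one stratum *alternating* if it changes sign whenever two of $V_0,\dots,V_k$ are exchanged. Both $H(Y)$ and $H_+(Y)$ are alternating. So is the following statistic of $2k+2$ patients:
$$T=\det\big[e^{-|U_a-U_{b'}|^2}\big]_{a,b=0}^k\ \det\big[e^{-|V_a-V_{b'}|^2}\big]_{a,b=0}^k .\tag{4}$$
Given one alternating statistic $T_j$ per stratum and independent uniform signs $\epsilon_j$, let
$$\hat p=\Pr\nolimits_\epsilon\Big(\sum_j\epsilon_jT_j\ge\sum_jT_j\Big).$$

Call the proxies *complete* in a stratum with $k$ states if two conditions hold. The $k$ laws of $X$ given $M=m$ are linearly independent. For each $d$, so are the $k$ measures $\Pr(Z\in\cdot\,,D=d,M=m)$.

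**Theorem 2 (Randomization test).** *Suppose Assumption 1 holds and $M$ takes at most $k$ values in each stratum.*

*(a) If no stratum has a direct effect, then $\Pr(\hat p\le\alpha)\le\alpha$ for all $J$ and $\alpha$. No condition on proxy strength is needed.*

*(b) Let $N\ge2r+4$ and use (4). If, with positive probability, a stratum has both complete proxies and a direct effect, then $\hat p\to0$ almost surely as $J\to\infty$.*

## 3. Results

### 3.1. The thresholds are sharp

Call a population *regular* if it satisfies Assumption 1 and has these properties:

- $W$ takes finitely many values, each of $M,X,Z$ takes $k$ values, and $Y$ is binary.
- In every stratum, all cells have positive probability and the proxies are complete.

We code $X$ and $Z$ by the indicators of their first $r$ categories, padded with zeros. Regular populations satisfy Assumption 2 and have informative proxies. Two populations are *indistinguishable* if they give the same law for the observed data of a stratum.

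**Theorem 3 (Necessity).** *For each $r\ge1$ there is $\theta_r>0$ such that the following hold.*

*(a) If $N\le2r+2$ and $0<\theta\le\theta_r$, some regular population with constant effect $\theta$ is indistinguishable from a regular population with no direct effect.*

*(b) If $N\le r+1$, both populations in (a) can be taken to have oriented proxies.*

*(c) If $N\le2r+3$, some regular population with no direct effect is indistinguishable from a regular population in which every stratum is biased. In each of those strata, $\mu_1-\mu_0$ is positive at all states or negative at all states.*

*(d) For every $N$, there are indistinguishable regular populations with oriented proxies and different values of (1).*

Part (d) shows that, when effects vary, the weighted average (2) cannot in general be replaced by the unweighted one.

### 3.2. The minimax rate

Fix $\kappa>0$ and let $0<\sigma\le1$. Let $\mathcal P(\sigma)$ contain the populations that satisfy Assumptions 1 and 2, have a constant effect, and almost surely obey
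$$\big\|\mathbb E[X\mid M,W]-\mathbb E[X\mid W]\big\|_\infty\le\sigma,\qquad \omega(W)\ge\kappa\,\sigma^{2r}.$$
Thus $X$ responds to each of the $r$ directions of health with strength of order $\sigma$. For $p_X=p_Z=r$, define $\mathcal P_+(\sigma)$ in the same way, with the second condition replaced by $\omega_+(W)\ge\kappa\sigma^r$.

**Theorem 4 (Minimax risk).** *For each $r\ge1$ there is $\kappa_r>0$ with the following property. Let $0<\kappa\le\kappa_r$, and let*
$$(\mathcal Q,\nu,\ell)=(\mathcal P(\sigma),\,2r+3,\,2r)\quad\text{or}\quad(\mathcal P_+(\sigma),\,r+2,\,r).$$
*Then for all $J,N\ge1$ and $0<\sigma\le1$,*
$$\inf_{\tilde\theta}\ \sup_{\mathcal Q}\ \mathbb E(\tilde\theta-\theta)^2\ \asymp\ \begin{cases}1,&N<\nu,\\[1mm] \min\Big\{1,\ \dfrac1{JN\sigma^2}+\dfrac1{J(N\sigma^2)^{\ell}}\Big\},&N\ge\nu.\end{cases}$$
*The implied constants depend only on $r,p_X,p_Z,\kappa$. For $N\ge\nu$, the rates are attained by $\hat\theta$ and $\hat\theta_+$ respectively, neither of which uses $\sigma$.*

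## 4. Discussion

### 4.1. Limitations

Patients must be exactly stratified, and the proxies must be valid. The estimator uses the dimension $r$, and we do not track how the constants grow with it. Theorem 4 treats outcome proxies of comparable strength in all directions. It does not cover treatment proxies that weaken as well.

The lower bounds concern the model of Assumptions 1 and 2, and our examples use both optional edges $D\to Z$ and $X\to Y$. Removing an edge, or requiring $\mathbb E[Y\mid D,M,X,W]$ to be additive, may lower the thresholds and improve the rates.

### 4.2. Interpretation and application of results

Once $N\ge2r+3$ and $N\sigma^2$ is bounded below, arbitrary differences among clinicians cost only a constant factor. The rate is that of a single stratum containing all $JN$ patients, even when $N$ is too small to estimate any bridge function consistently.

With weak proxies the cost is large. Uniformly consistent estimation is possible exactly when $J(N\sigma^2)^{2r}\to\infty$. At fixed $N$ this takes on the order of $\sigma^{-4r}$ patients, compared with $\sigma^{-2}$ in a homogeneous population. In this regime, doubling the number of patients per clinician is worth as much, in the rate, as multiplying the number of clinicians by $4^r$.

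## Appendix A. Proof of Theorem 1

### A.1. Intuition

After averaging out the noise, the last determinant in $H(Y)$ evaluates $k+1$ functions of health at $k+1$ patients. The functions lie in a space of dimension $k$, so only the direct effect on patient $0$ survives. The primed patients supply a second copy of the proxy minors, which makes the weight a sum of squares.

### A.2. Proof

We use Andréief's identity. If $(f_a,g_a)_{a=1}^n$ are independent copies of a bounded pair of vectors in $\mathbb R^n$, expanding both determinants gives
$$\mathbb E\big[\det(f_1,\dots,f_n)\det(g_1,\dots,g_n)\big]=n!\,\det\mathbb E[fg^\top].\tag{5}$$

Condition on $W$ throughout. The statistic $H$ vanishes unless $D_0=1$ and all other $D$'s are zero. On that event, the last determinant in $H(D)$ is $\det[\bar X_a^\top\bar X_{b'}]_{a,b=1}^k$. Expand both determinants by the Cauchy–Binet formula, and apply (5) separately to the unprimed and primed patients. This gives $\mathbb E\,H(D)=(k!)^2\omega$.

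Let $\mathcal G$ be generated by all $(M_i,D_i,Z_i)$ and the primed $X$'s. Given $\mathcal G$, the rows of the last determinant in $H(Y)$ are independent. We may therefore replace each row by its conditional mean. By Assumption 1, on the event above the mean of row $a$ is
$$\Big(\mu_0(M_a)+\mathbb 1\{a=0\}(\mu_1-\mu_0)(M_0),\ \ \xi(M_a)^\top\bar X_{1'},\dots,\xi(M_a)^\top\bar X_{k'}\Big),$$
where $\xi(m)=\mathbb E[\bar X\mid M=m]$.

By Assumption 2, the determinant with first column $(\mu_0(M_a))_a$ is zero. Hence
$$\mathbb E[H(Y)\mid\mathcal G]=(\mu_1-\mu_0)(M_0)\ \mathbb E[H(D)\mid\mathcal G].$$
The last factor is $D_0$ times a function of the other patients. Taking expectations gives $\mathbb E\,H(Y)=\tau\,\mathbb E\,H(D)$.

The proof for $H_+$ is the same without the primed patients. ∎

## Appendix B. Proof of Theorem 2

**(a)** In one stratum, condition on $W$, on all $M$'s and $U$'s, and on the $V$'s of patients other than $0,\dots,k$. Then $V_0,\dots,V_k$ are independent, and the law of $V_a$ depends only on $M_a$. Two of these patients share a state. Exchanging their $V$'s preserves the conditional law and changes the sign of $T_j$.

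So the $T_j$ are independent and symmetric about zero. Given their absolute values, the nonzero ones have independent uniform signs, which proves (a).

**(b)** Write $e^{-|a-b|^2}=\sum_l\phi_l(a)\phi_l(b)$, so that $\sum_l\phi_l^2=1$. The map $\rho\mapsto(\int\phi_l\,d\rho)_l$ is injective on finite signed measures, because the kernel has a positive Fourier transform. Let $K_{il}=\mathbb E[\phi_i(U)\phi_l(V)\mid W]$. Cauchy–Binet, (5) and dominated convergence give
$$\mathbb E[T\mid W]=((k+1)!)^2\sum_{|I|=|L|=k+1}(\det K_{IL})^2\ge0 .$$
This is positive exactly when $K$ has rank greater than $k$.

Within a stratum, the law of $(U,V)$ is $\sum_{d,m}\beta_{dm}\otimes\alpha_{dm}$. Here $\beta_{dm}=\Pr(U\in\cdot\,,D=d,M=m)$, and $\alpha_{dm}$ is the law of $V$ given $D=d,M=m$. With complete proxies, the $2k$ measures $\beta_{dm}$ are linearly independent. The rank of $K$ is then $\dim\operatorname{span}\{\alpha_{dm}\}$.

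The $k$ laws $\alpha_{0m}$ have linearly independent $X$-marginals, and $\alpha_{1m}$ has the same $X$-marginal as $\alpha_{0m}$. So $\alpha_{1m}$ lies in their span only if it equals $\alpha_{0m}$. A direct effect therefore makes the rank exceed $k$, and $\mathbb E\,T>0$.

Since $T$ is bounded, the strong law and Hoeffding's inequality give, for all large $J$,
$$\hat p\le\exp\Big(-\frac{(\sum_jT_j)^2}{2\sum_jT_j^2}\Big)\longrightarrow0 .\qquad∎$$

## Appendix C. Proof of Theorem 3

### C.1. Intuition

With $N$ patients per stratum, we learn only the averages of degree-$N$ polynomials in the stratum's probability table. A polynomial that separates biased from unbiased tables must vanish where $X$ loses a direction of health, since the two kinds of table coincide there. It cannot change sign, so it must contain the square of a determinant. This forces its degree up.

### C.2. A family of strata

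Let $B_0,B_1,A$ be $k\times k$ matrices, let $B$ stack $B_0$ on $B_1$, and let $\gamma,\delta\in\mathbb R^k$. Write $\mathbf 1$ for the vector of ones. Let $\mathcal D$ be the open set on which $B$ has positive entries and
$$|\gamma_m|+|\delta_m|<\tfrac k2\min_xA_{mx}\quad\text{for all }m .$$
A point of $\mathcal D$ is *normalized* if the entries of $B$ sum to one and $A\mathbf 1=\mathbf 1$. Such a point defines a stratum by
$$\Pr(D=d,Z=z,M=m)=(B_d)_{zm},$$
$$\Pr(X=x,Y=y\mid d,z,m)=\frac{A_{mx}}2+\frac{(2y-1)(\gamma_m+d\,\delta_m)}k .$$
Assumption 1 holds, and $\mu_1(m)-\mu_0(m)=\delta_m$. The proxies are complete when $A,B_0,B_1$ are nonsingular, and we then call the point regular. With our coding,
$$\omega=\Pr(D=1)\,(\det B_0\det A)^2,\qquad\omega_+=\Pr(D=1)\,\det B_0\det A .$$

The observed table is
$$P(d,z,x,y)=\frac{(S_d)_{zx}}2+\frac{(2y-1)(c_d)_z}k,\qquad S_d=B_dA,\quad c_d=B_d(\gamma+d\,\delta).\tag{6}$$
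We stack the blocks into $S$ and $c$, and use (6) for arbitrary real parameters as well.

Multiply row $m$ of $(A,\gamma,\delta)$ by $v_m>0$ and column $m$ of $B$ by $s/v_m$, where $s>0$. This multiplies $(S,c)$ by $s$, and every point of $\mathcal D$ arises in this way from a normalized point. A homogeneous polynomial in $(S,c)$ therefore has the same sign at a point and at its normalization. A constant effect $t$ corresponds to $\delta=tA\mathbf 1$.

The law of $N$ patients is determined by the averages, over strata, of the degree-$N$ monomials in $(S,c)$. Equality of laws for $N$ patients implies equality for fewer, so it suffices to treat the largest $N$ in each part.

Finally, let $E$ be a $k\times r$ matrix with orthonormal columns that are orthogonal to $\mathbf 1$.

### C.3. Two lemmas

**Lemma 1 (Square factor).** *Let $\Phi$ be a polynomial in a $k\times k$ matrix $A$ and other variables. Let $O$ be an open set containing a point at which $A$ has rank $k-1$. If $\Phi$ does not change sign on $O$ and vanishes on $O\cap\{\det A=0\}$, then $(\det A)^2$ divides $\Phi$.*

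*Proof.* Choose an entry $a$ whose cofactor $u$ is nonzero at the given point. Then $\det A=au+v$, where $u,v$ do not involve $a$. Division in $a$ gives $u^n\Phi=Q\det A+Q_0$ for some $n$, where $Q_0$ does not involve $a$.

Setting $a=-v/u$ shows that $Q_0$ vanishes on an open set, so $Q_0=0$. The determinant is irreducible and does not divide $u$. Hence $\Phi=\Phi_1\det A$.

Near the given point, $\det A$ changes sign across its zero set while $\Phi$ does not. So $\Phi_1$ vanishes on that zero set, and the same argument applies to $\Phi_1$. ∎

**Lemma 2 (Reweighting).** *Let $v_1,\dots,v_n$ be polynomials in $(\lambda,t)$. Suppose the functions $v_l(\cdot,0)$ are linearly independent on a set $\Lambda$, and some linear combination of the $v_l$ equals $1$ on $\Lambda\times\mathbb R$. Then there are $\lambda_1,\dots,\lambda_n\in\Lambda$ and, for small $|t|$, probability vectors $w(t)=w(0)+O(|t|)$ such that every sum $\sum_iw_i(t)v_l(\lambda_i,t)$ is constant in $t$.*

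*Proof.* By linear independence, we can choose the points so that the matrix $\mathsf V(t)=(v_l(\lambda_i,t))_{l,i}$ is invertible at $t=0$. Take $w(0)$ uniform and set $w(t)=\mathsf V(t)^{-1}\mathsf V(0)w(0)$. Its entries are smooth and positive near $t=0$. They sum to one by the second hypothesis. ∎

We also use proper separation [19, Theorem 11.3]. Two disjoint nonempty convex sets in $\mathbb R^n$ lie on opposite closed sides of a hyperplane that does not contain both of them.

### C.4. Proofs

**Part (a).** Let $N=2k$. Fix a positive stochastic matrix $A^*$ of rank $k-1$ with left null vector $n^*$. Fix a small $\gamma^*$ with $n^{*\top}\gamma^*\ne0$, and a positive $B^*$. Take $\theta>0$ small, and let
$$\mathcal D_\theta=\{(B,A,\gamma):(B,A,\gamma,\theta A\mathbf 1)\in\mathcal D\}.$$
Write $P_t(B,A,\gamma)$ for the table with $\delta=tA\mathbf 1$.

For $t\in\{0,\theta\}$, let $\mathcal K_t$ be the convex hull of the vectors of degree-$N$ monomials of $P_t$, over regular normalized points of $\mathcal D_\theta$. A common point of $\mathcal K_0$ and $\mathcal K_\theta$ gives the two required finite mixtures. Suppose there is none.

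Proper separation gives a polynomial $F$ in $(S,c)$. We may take it to be homogeneous of degree $N$, since the entries of $S$ sum to one at normalized points. Put $\Phi_t=F\circ P_t$. By scaling and continuity,
$$\Phi_0\le0\le\Phi_\theta\quad\text{on }\mathcal D_\theta,$$
and $\Phi_0,\Phi_\theta$ are not both identically zero.

*Step 1: both polynomials contain $(\det A)^2$.* Consider a point near $(B^*,A^*,\gamma^*)$ with $\det A=0$, and let $n$ be a left null vector of $A$. Keep $B_0$ and replace $B_1$ by
$$B_1^\pm=B_1\pm\theta\,\frac{(B_1A\mathbf 1)\,n^\top}{n^\top\gamma}.$$
These matrices are positive because $\theta$ is small. Since $n^\top A=0$, formula (6) gives
$$P_\theta(B,A,\gamma)=P_0(B^+,A,\gamma),\qquad P_0(B,A,\gamma)=P_\theta(B^-,A,\gamma).$$
So $\Phi_0$ and $\Phi_\theta$ are each both nonnegative and nonpositive at this point. By Lemma 1, $(\det A)^2$ divides both.

Each $\Phi_t$ is homogeneous of degree $2k$ in $(A,\gamma)$, and also in $B$. Therefore
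$$\Phi_t=(\det A)^2R_t(B),\tag{7}$$
where $R_t$ is homogeneous of degree $2k$, and $R_0\le0\le R_\theta$ for all positive $B$. As a polynomial identity, (7) holds for all real parameters.

*Step 2: the quotients vanish.* Put $G=R_\theta-R_0$. If $B_1$ is singular, choose an invertible $A$ with $B_1A\mathbf 1=0$. Then $P_\theta=P_0$, so $G(B)=0$ by (7). Since $G\ge0$ on positive matrices, Lemma 1 and the degree of $G$ give
$$G=g\,(\det B_1)^2$$
for a constant $g$.

If $B_0=0$, then $P_\theta(B,A,\gamma)=P_0(B,A,\gamma+\theta A\mathbf 1)$. The right side of (7) does not involve $\gamma$, so $G(0,B_1)=0$ and hence $g=0$. Thus $R_0=R_\theta$, and their signs force both to vanish. This contradicts proper separation.

**Part (b).** Let $N=k$. Let $\Lambda$ consist of the regular normalized points with $\delta=0$, $\det A>0$ and $\det B_0>0$. We apply Lemma 2 to the degree-$k$ monomials in $(S,c)$, evaluated at $\delta=t\mathbf 1$. The $k$th power of the sum of the entries of $S$ is a combination equal to one.

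It remains to check linear independence. A combination that vanishes on $\Lambda$ vanishes, by scaling, on an open set of $(B,A,\gamma)$. It therefore vanishes at every matrix $[S,c]=B[A,\gamma]$, that is, at every $2k\times(k+1)$ matrix of rank at most $k$. This includes every matrix with a zero column. Each monomial of degree $k$ omits one of the $k+1$ columns, so every coefficient is zero.

Lemma 2 now gives indistinguishable populations with constant effects $0$ and $t$, for all small $t$.

**Part (c).** Let $N=2k+1$. Compare regular normalized points with $\delta=0$ against those whose entries $\delta_m$ all have the same strict sign. If the two convex hulls were disjoint, separation would give a nonzero polynomial $\Phi(B,A,\gamma,\delta)$, homogeneous of degree $N$ in $(A,\gamma,\delta)$. On $\mathcal D$ it would be nonpositive at $\delta=0$, and nonnegative for $\delta$ in the positive or negative orthant.

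By continuity, $\Phi$ vanishes at $\delta=0$. Its linear part in $\delta$ is nonnegative on both orthants, so that part vanishes too.

Now work near $(B^*,A^*,\gamma^*,\delta^*)$, with $\delta^*$ small and positive. When $\det A=0$, the table is unchanged if we set $\delta=0$ and replace $B_1$ by $B_1+(B_1\delta)n^\top/(n^\top\gamma)$. So $\Phi=0$ there, and Lemma 1 shows that $(\det A)^2$ divides $\Phi$.

Every monomial of $\Phi$ thus has degree at least $2k$ in $A$ and at least $2$ in $\delta$. This is impossible when $N=2k+1$.

**Part (d).** Fix a positive stochastic $A$ with $\det A>0$, and a small nonzero $\gamma^\circ\perp\mathbf 1$. Fix a positive nonsingular $B_1$ with total mass $1/2$ and $\mathbf 1^\top B_1\gamma^\circ\ne0$. For $s\in[1/4,1/2]$, put
$$B_0=\frac1{2k}\Big(\frac{\mathbf 1\mathbf 1^\top}k+sEE^\top\Big),\qquad\gamma=\frac{\gamma^\circ}s,\qquad\delta=-\gamma .$$
The table (6) is affine in $s$, while the average effect in the stratum is $-\mathbf 1^\top B_1\gamma^\circ/s$.

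Take equally spaced points $s_0,\dots,s_{N+1}$ with weights $2^{-N}\binom{N+1}i$. Form one population from the even indices and another from the odd indices. The difference of their averages is a multiple of an $(N+1)$st finite difference. It vanishes for polynomials of degree at most $N$. It does not vanish for $1/s$, whose $(N+1)$st derivative has no zero. ∎

## Appendix D. Proof of Theorem 4

### D.1. Intuition

We build populations in which a moment can reveal $\theta$ only if it involves all $r$ directions of $X$. If the directions have random signs, each must appear twice. Every appearance costs a factor $N\sigma^2$ in information, which gives the exponents $r$ and $2r$. The determinant statistics pay this cost and no more.

### D.2. Upper bound

Constants below depend only on $r,p_X,p_Z,\kappa$. Every estimator with values in $[-1,1]$ has risk at most $4$, so assume $N\ge\nu$. Let $H$ denote $H$ or $H_+$ as appropriate, let $R\in\{D,\,Y-\theta D\}$, and condition on $W_1,\dots,W_J$.

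Within a stratum, write $\bar X=\mathbb E\bar X+\eta$. Assumption 1 and the definition of the class give
$$\|\mathbb E[\eta\mid D,Z]\|_\infty\le\sigma .$$
By Cauchy–Binet, the last determinant in the unoriented statistic is a sum of products of two determinants. One involves the unprimed patients and the other the primed patients, and each has $k$ columns of $\bar X$. The oriented statistic contains one such determinant.

Split each of these columns into a constant column and a column of $\eta$. Terms with two constant columns vanish, so at least $r$ columns of $\eta$ remain in each determinant. After full expansion, $H(R)$ is a sum of boundedly many products, with one bounded factor per patient. In every product, at least $\ell$ factors are a coordinate of $\eta$ times a function of that patient's $(D,Z)$. These factors have mean $O(\sigma)$.

The conditional mean of $H(R)$ given any $i$ of its patients is therefore $O(\sigma^{(\ell-i)_+})$. So two copies of $H(R)$ that share exactly $i\ge1$ patients have covariance $O(\sigma^{2(\ell-i)_+})$. Such pairs form a fraction $O(N^{-i})$ of all pairs of tuples. Hence
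$$\operatorname{Var}\hat H_j(R)\lesssim\sum_{i=1}^{\nu}N^{-i}\sigma^{2(\ell-i)_+}\lesssim\sigma^{2\ell}\Big(\frac1{N\sigma^2}+\frac1{(N\sigma^2)^\ell}\Big).\tag{8}$$

Let $\mathsf n=\sum_j\hat H_j(Y-\theta D)$ and $\mathsf d=\sum_j\hat H_j(D)$. Theorem 1 gives $\mathbb E\,\mathsf n=0$ and $\mathbb E\,\mathsf d\ge J\kappa\sigma^\ell$. On the event $\mathsf d\ge\mathbb E\,\mathsf d/2$, the estimation error is at most $2|\mathsf n|/\mathbb E\,\mathsf d$. Otherwise it is at most $2$. Chebyshev's inequality bounds the risk by
$$\frac{4\operatorname{Var}\mathsf n+16\operatorname{Var}\mathsf d}{(\mathbb E\,\mathsf d)^2},$$
and (8) gives the claimed rate.

### D.3. Lower bound for $N<\nu$

Take the populations of Theorem 3(a) or 3(b) for $\nu-1$ patients, with $\theta=\theta_r$. For each patient, keep the category of $X$ with probability $\sigma$, and otherwise replace it by a uniform category.

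The populations remain indistinguishable and keep their effects. The matrix $A$ becomes $\sigma A+(1-\sigma)\mathbf 1\mathbf 1^\top/k$, whose determinant is $\sigma^r\det A$. There are finitely many types of strata, so both populations lie in $\mathcal Q$ if $\kappa_r$ is small. The risk is therefore at least $\theta_r^2/4$.

### D.4. Lower bound for $N\ge\nu$

*Step 1: hide the effect in the weak directions.* Fix a nonzero $\gamma\perp\mathbf 1$ with $\|\gamma\|_\infty\le1/16$. Let $B^\circ$ have both blocks equal to $(I+\mathbf 1\mathbf 1^\top)/(2k(k+1))$. Put $p=B^\circ\mathbf 1$, whose entries all equal $1/(2k)$, and $c^\circ=B^\circ\gamma$. Consider the affine space
$$\mathcal A=\{(B,\Gamma):\ B\mathbf 1=p,\ \ B\gamma=c^\circ,\ \ \Gamma\in\mathbb R^{k\times r}\}.$$
Let $\Lambda$ be an open neighborhood of $(B^\circ,E/(4k))$ in $\mathcal A$ on which:

- $B$ has positive entries;
- every row of $\Gamma$ has norm less than $1/(2k)$;
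- $B_0$, $B_1$ and $\mathbf 1\mathbf 1^\top/k+\Gamma E^\top$ have positive determinants.

Let $p^{(1)}$ be $p$ with its $D=0$ entries set to zero. For $(B,\Gamma)\in\Lambda$, a diagonal sign matrix $\Delta$, and small $t$, use the stratum with parameters
$$B(t)=B-t\,\frac{p^{(1)}\gamma^\top}{|\gamma|^2},\qquad A=\frac{\mathbf 1\mathbf 1^\top}k+\sigma\,\Gamma\Delta E^\top,\qquad\gamma,\qquad\delta=t\mathbf 1 .$$
It has constant effect $t$. By (6),
$$c=c^\circ,\qquad S=\frac{p\mathbf 1^\top}k+\sigma\,CE^\top,\qquad C=B(t)\,\Gamma\Delta .$$
Its observed table, which we call $P_C$, thus depends only on the $2k\times r$ matrix $C$. For $|t|\le1/16$, every cell of $P_C$ is at least $1/(16k^2)$. Also
$$\det A=\sigma^r\det\Delta\,\det(\mathbf 1\mathbf 1^\top/k+\Gamma E^\top).$$

*Step 2: match moments.* Consider the monomials in the entries of $B(t)\Gamma$ that have degree less than $2r$ and omit at least one column. They include the constant $1$. We claim they are linearly independent on $\Lambda$ at $t=0$.

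A combination that vanishes on $\Lambda$ vanishes on all of $\mathcal A$. Set column $l$ of $\Gamma$ to zero. Choose the other $r-1$ columns so that, together with $\mathbf 1$ and $\gamma$, they form a basis of $\mathbb R^k$. By choosing $B$, we can then give the corresponding columns of $B\Gamma$ any values. So all monomials that omit column $l$ have coefficient zero. Since $l$ was arbitrary, the claim follows.

Lemma 2 supplies finitely many points $\lambda_i\in\Lambda$ and weights $w(t)$, none of which depend on $J$, $N$ or $\sigma$. Draw each stratum's point with these weights. In the oriented case take $\Delta=I$. In the unoriented case draw the signs in $\Delta$ independently and uniformly. For small $t$ and $\kappa_r$, the resulting population lies in $\mathcal Q$.

All moments of $C$ of degree less than $\ell$ are now constant in $t$:

- In the oriented case, a monomial of degree less than $r$ omits a column.
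- In the unoriented case, a monomial of odd degree in some column has mean zero. A monomial of even degree in every column and of total degree less than $2r$ omits a column.

*Step 3: bound the information when $N\sigma^2\le1$.* Let $\mathbb E_t$ average over the law of $C$ at effect $t$, and put $\bar P=\mathbb E_0P_C$. Write $P_C=\bar P\,(1+\sigma\varphi_C)$. The function $\varphi_C$ is uniformly bounded, is linear in $C-\mathbb E_0C$, and has mean zero under $\bar P$.

With respect to $\bar P^{\otimes N}$, the observations $o_1,\dots,o_N$ of a stratum have density
$$q_t=\mathbb E_t\prod_{a=1}^N\big(1+\sigma\varphi_C(o_a)\big).$$
Expand the product. Terms belonging to different sets of patients are orthogonal, so
$$\|q_t-q_0\|_2^2=\sum_{i=0}^N\binom Ni\sigma^{2i}\,\big\|\mathbb E_t\varphi_C^{\otimes i}-\mathbb E_0\varphi_C^{\otimes i}\big\|_2^2 .$$
The terms with $i<\ell$ vanish by Step 2. The weights and the support points each move by $O(|t|)$. So the $i$th norm is at most $L^i|t|$, for a constant $L$ that depends only on $r$. Therefore
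$$\|q_t-q_0\|_2^2\le t^2\sum_{i\ge\ell}\frac{(L^2N\sigma^2)^i}{i!}\lesssim t^2(N\sigma^2)^\ell .$$

Next, $\mathbb E_0\varphi_C(o)=0$ for every $o$, and $1+\sigma\varphi_C\ge1/(16k^2)$. Jensen's inequality gives
$$\log q_0\ge\sum_a\mathbb E_0\log\big(1+\sigma\varphi_C(o_a)\big)\ge-O(N\sigma^2).$$
So $q_0$ is bounded below, and the $\chi^2$ divergence for one stratum is $O(t^2(N\sigma^2)^\ell)$. The Kullback–Leibler divergence for all $J$ strata is $O(Jt^2(N\sigma^2)^\ell)$.

*Step 4: bound the information when $N\sigma^2>1$.* Give every stratum the point $\lambda_1$ and $\Delta=I$. The tables at effects $t$ and $0$ differ by $O(\sigma|t|)$, and their cells are bounded below. The total divergence is therefore $O(JN\sigma^2t^2)$.

*Step 5: conclude.* In either case, take $t^2$ to be a sufficiently small constant times
$$\min\Big\{1,\ \frac1{J\min\{N\sigma^2,(N\sigma^2)^\ell\}}\Big\}.$$
The two data laws then have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every estimator therefore has error at least $|t|/2$, with probability at least $1/4$, under one of the two populations. Its worst-case risk is at least $t^2/16$, which is the claimed order. ∎
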